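# Weak ε-MDPs: How Well Can Values Be Learned When Actions Drift?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ε-MDP, the optimal value function can be learned up to an error proportional to ε. We determine what remains of this guarantee when only the dynamic programming operator stays ε-close to a fixed one, while the effects of the $k\ge 6$ actions drift at speed $\rho$. The learner knows the rewards, ε and $\rho$, and may sample any state-action pair in each step. Suitably normalized, the best worst-case asymptotic error is of order $\min\{1,\varepsilon+\rho\log k\}$ if the drift is fixed in advance, and of order $\min\{1,\varepsilon+\sqrt{\rho\log k}\}$ if it may depend on the history. The drift terms are unavoidable even with two states and an exactly constant operator. Choosing good actions is harder, costing at least order $\min\{1,(\rho k)^{1/3}\}$ in the worst case. This quantifies the separation of decision making from control on which event-learning is based.

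**Keywords:** reinforcement learning, ε-MDP, drift, lower bounds, method of moments, event-learning

## 1. Introduction

Convergence theorems for reinforcement learning usually assume a fixed Markov decision process (MDP). Szita, Takács and Lőrincz (2002), building on Kalmár et al. (1998) and Szepesvári and Littman (1996), allowed the transition probabilities to vary within distance ε of a base MDP. They showed that the asymptotic error of Q-learning is then proportional to ε. Csáji and Monostori (2008) extended the theory to varying costs and to further algorithms.

Szita et al. point beyond this model in two ways. They observe that their assumption makes the dynamic programming operators close, which is all that exact value iteration needs. They also suggest letting the environment move far from the base, provided that it moves slowly. Their event-learning algorithm is meant for situations that combine the two: the action needed to produce a transition changes a great deal, but the set of transitions that can be produced hardly changes.

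We call such an environment a *weak ε-MDP with drift $\rho$*, and ask how well its optimal value function can be learned from samples. Let $k\ge6$ be the number of actions, $\gamma$ the discount factor and $M$ the span of the one-step returns. For a learner that knows the rewards, ε and $\rho$, and may sample any state-action pair, we obtain the following worst-case errors. They are given in units of $M/(1-\gamma)$ and are truncated at 1.

| Task | Drift | Error |
|---|---|---|
| Learning values, in the limit | fixed in advance | $\Theta(\varepsilon+\rho\log k)$ |
| Learning values, in the limit | depends on the history | $\Theta(\varepsilon+\sqrt{\rho\log k})$ |
| Choosing actions | either | $\Omega((\rho k)^{1/3})$ |

The first two lines are our main result. They show that no algorithm retains an error proportional to ε, and they give the exact order of the additional term. The third line adapts the known cube-root bound for drifting bandits (Besbes et al., 2014; Krishnamurthy and Gopalan, 2021).

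The linear rate may be unexpected. An accuracy of order $\rho$ is comparable to the movement of the environment in a few steps, and a few steps provide only a few random transitions. We reach it with a multilinear polynomial of the observations in a long window. The polynomial detects whether an action was nearly optimal at the *start* of the window, however the action drifts afterwards.

Section 2 fixes the notation. Section 3 defines the model and proves the lower and upper bounds. Section 4 applies them to event-learning, and Section 5 discusses related work and limitations. Two lemmas on polynomials are proved in the appendices.

## 2. Preliminaries

Let $X$ be a finite state set, $A$ a set of $k$ actions, and $0<\gamma<1$. As in event-learning, the reward $R(x,y)$ depends on the transition. For a transition function $P$ and $f:X\to\mathbb R$, write

$$P(x,a)f=\sum_yP(x,a,y)f(y),\qquad h_P(x,f)=\max_aP(x,a)f .$$

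The dynamic programming operator is $[T_PV](x)=h_P(x,R(x,\cdot)+\gamma V)$. It is a $\gamma$-contraction in the max-norm $\|\cdot\|$, and its fixed point is the optimal value function $V^*$. With $\operatorname{sp}f=\max f-\min f$, put

$$M=\max_x\operatorname{sp}\big(R(x,\cdot)+\gamma V^*\big).$$

We compare transition functions by

$$d(P,P')=\max_x\max_{f\in[0,1]^X}|h_P(x,f)-h_{P'}(x,f)|\le1 .$$

Shifting and scaling $f$ shows that $d(P,P')$ is the least constant such that

$$|T_PV(x)-T_{P'}V(x)|\le d(P,P')\operatorname{sp}\big(R(x,\cdot)+\gamma V\big)\quad\text{for all }x,V.$$

Thus $d$ measures the distance between the operators. If $V'$ is the optimal value function of $P'$, the contraction property gives

$$\|V'-V^*\|\le\frac{\|T_{P'}V^*-V^*\|}{1-\gamma}\le\frac{M\,d(P,P')}{1-\gamma}.\tag{1}$$

The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

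## 3. MDPs with Drifting Actions

At time $t=0,1,\dots$ the learner outputs an estimate $V_t$, selects a pair $(x_t,a_t)$, and observes $y_t$ drawn from $P_t(x_t,a_t,\cdot)$. It may randomize. The environment is *oblivious* if $(P_t)$ is a fixed sequence. It is *adaptive* if $P_t$ may be a function of the history $(x_s,a_s,y_s)_{s<t}$. Adaptive environments arise, for example, when a controller with memory is counted as part of the environment.

### 3.1 Weak ε-MDPs

**Definition 3.1** *Let $0\le\varepsilon\le1$ and $0<\rho\le1$. An environment is a* weak ε-MDP with base $P$ and drift $\rho$ *if, for all $t,x,a$ and along every history,*

$$d(P_t,P)\le\varepsilon\qquad\text{and}\qquad\tfrac12\sum_y|P_{t+1}(x,a,y)-P_t(x,a,y)|\le\rho .$$

From now on $V^*$ and $M$ refer to the base. The learner knows $X,A,R,\gamma,\varepsilon$ and $\rho$.

The generalized ε-MDPs of Szita et al. compare operators on functions $S(x,a,y)$. Since $S$ can single out an action, that condition keeps each action close to its counterpart in the base. Our first condition uses only functions that do not depend on $a$. The lower bounds below therefore limit extensions of their theorem, and do not contradict it.

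For an example, let a force applied in direction $\theta$ produce the successor distribution $p(x,\theta)$, which is 1-Lipschitz in $\theta$ in total variation. Let action $a$ apply the direction $\theta_t+2\pi a/k$, where the offset $\theta_t$ moves by at most $\rho$ per step. This is a weak $(\pi/k)$-MDP with drift $\rho$, however far the offset wanders.

Define

$$\Delta_{\rm obl}=\min\{1,\varepsilon+\rho\ln k\},\qquad\Delta_{\rm ad}=\min\{1,\varepsilon+\sqrt{\rho\ln k}\}.$$

### 3.2 Lower Bounds on the Asymptotic Error

Throughout this subsection $k\ge6$, $X=\{0,1\}$ and $R(x,y)=y$. The transition probabilities $P_t(x,a,1)=\mu_t(a)$ do not depend on $x$.

The function $h_{P_t}$ is determined by $\max_a\mu_t(a)$ and $\min_a\mu_t(a)$. If both are constant, the environment is a weak 0-MDP with base $P_0$. We then call $v=\max_a\mu_t(a)$ its *level*. In this case $V^*\equiv v/(1-\gamma)$ and $M=1$.

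A *confusing pair with gap $\delta$* consists of two probability distributions over such environments, all with drift $\rho$, with two properties:

1. For some $v$, the level is always $v$ under one distribution and always $v+\delta$ under the other.
2. Every deterministic learner generates the same law of the history under both.

The two laws must agree exactly, because the learner has unlimited time.

To keep the level constant, we let two groups of actions take turns. For an integer $D\ge1$, define their *profiles* by

$$b_0(t)=\min\{1,\operatorname{dist}(t,4D\mathbb Z)/D\},\qquad b_1(t)=b_0(t+2D).$$

Each profile changes by at most $1/D$ per step, and at every time at least one of them equals 1. An *epoch* of group $i$ consists of $4D$ consecutive times beginning at a zero of $b_i$. Negative times are ignored.

**Lemma 3.2** *There is a confusing pair of oblivious environments with gap at least $c\min\{1,\rho\ln k\}$.*

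**Proof** Suppose first that $k<2^{14}$. In one environment, two actions have mean $1/2$. In the other, their means are $(1+\rho\sigma_t)/2$ and $(1-\rho\sigma_t)/2$, where the $\sigma_t$ are independent uniform signs. All remaining actions have mean 0. In both cases the two actions yield independent fair bits. The gap is $\rho/2$, which suffices since $k$ is bounded.

Now let $k\ge2^{14}$, and put

$$D=\lfloor(\log_2k)/14\rfloor,\qquad m=4D,\qquad\delta=\min\{\rho D,1/2\}.$$

Lemma A.1 provides multisets $\Xi^-\subset[-1,0]$ and $\Xi^+\subset[-1,1]$, with $1\in\Xi^+$. They have the same size $n\le8^m$ and the same power sums up to degree $m$.

Since $2n+2\le2^{14D}\le k$, we can form two groups of $n$ actions with at least two actions left over. One of these has constant mean $1/2$, and the others have mean 0.

Fix a sign $\pm$. Independently for each group and each of its epochs, assign the elements of $\Xi^\pm$ to the group's actions in uniformly random order. If action $a$ of group $i$ receives $\xi_a$, set

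$$\mu_t(a)=\tfrac12+\delta\,b_i(t)\,\xi_a$$

during that epoch. The drift is at most $\delta/D\le\rho$, including between epochs, since the profile vanishes there. The smallest mean is always 0. The level is $1/2$ for $\Xi^-$ and $1/2+\delta$ for $\Xi^+$.

Consider a finite history consistent with a deterministic learner. Its probability is the expectation of a product with one factor, $\mu_t(a_t)$ or $1-\mu_t(a_t)$, for each time. This expectation factorizes over groups and epochs.

The contribution of one group in one epoch is a polynomial of degree at most $m$ in the $\xi_a$, averaged over all orderings. It is therefore a symmetric polynomial of degree at most $m$ in the elements of the multiset. By Newton's identities it is determined by the power sums up to degree $m$. Hence both signs give the history the same probability. ■

An adaptive environment can imitate a hidden random choice by following its posterior distribution. This gives a larger gap for small $\rho\ln k$.

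**Lemma 3.3** *There is a confusing pair of adaptive environments with gap at least $c\min\{1,\sqrt{\rho\ln k}\}$.*

**Proof** Form two groups of $n=\lfloor(k-2)/2\rfloor\ge2$ actions, and put

$$\delta=\tfrac1{100}\min\{1,\sqrt{\rho\ln n}\},\qquad D=\lceil2\delta/\rho\rceil .$$

One leftover action has constant mean $1/2+3\delta/4$, and the others have mean 0.

For the first distribution, mark one uniformly random action of each group in each of its epochs, independently. The marked action of group $i$ has mean $1/2+\delta b_i(t)$, and the rest of the group has mean $1/2$. The level is $1/2+\delta$, and the drift is at most $\rho/2$.

Let $w_t(a)$ be the posterior probability that $a$ is currently marked, given the history before time $t$. Within a group, $w_t(a)$ is proportional to

$$\prod_s\big(1+2\delta b_i(s)(2y_s-1)\big),$$

where $s$ ranges over the earlier times of the current epoch at which $a$ was used. The second distribution is concentrated on the single adaptive environment in which the actions of group $i$ have means

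$$\mu_t(a)=\tfrac12+\delta\,b_i(t)\,w_t(a).$$

Given any history and action, the two distributions assign the same probability to the next observation. Their laws of the history therefore agree.

It remains to check the level and the drift of the second environment. Within an epoch, one step changes $w_t(a)$ up or down by a factor of at most $(1+2\delta)/(1-2\delta)\le1+8\delta$. Moreover,

$$32\delta D\le64\delta^2/\rho+32\delta\le0.0064\ln n+0.32\le\tfrac12\ln n .$$

Along every history, then,

$$w_t(a)\le e^{32\delta D}/n\le n^{-1/2}<3/4 .$$

So the level is $1/2+3\delta/4$. Within an epoch,

$$|\mu_{t+1}(a)-\mu_t(a)|\le\delta/D+8\delta^2n^{-1/2}\le\rho .$$

On entering a new epoch the profile is zero, so the change is at most $\delta/D$. The gap is $\delta/4$, and $\ln n\ge\frac13\ln k$. ■

**Theorem 3.4** *Let $k\ge6$, $X=\{0,1\}$ and $R(x,y)=y$. For all $\gamma,\varepsilon,\rho$ and every learner, there is an oblivious weak ε-MDP with drift $\rho$ and $M=1$ in which, with probability at least $1/2$,*

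$$\limsup_{t\to\infty}\|V_t-V^*\|\ge c\,\frac{M\Delta_{\rm obl}}{1-\gamma}.$$

*For adaptive environments the same holds with $\Delta_{\rm ad}$.*

**Proof** Take a confusing pair with gap $\delta$. Conditioning on the learner's random seed shows that $(V_t)$ has the same law under both distributions.

The two optimal value functions are $\delta/(1-\gamma)$ apart. Every sequence $(V_t)$ therefore has asymptotic error at least $\delta/(2(1-\gamma))$ with respect to one of them. Under one of the distributions, an error of this size has probability at least $1/2$. The same is then true in one of its environments.

For the term ε, consider the constant environment $\mu_t\equiv1/2$. It is a weak ε-MDP both for the base $\mu\equiv1/2$ and for the base $\mu\equiv(1+\varepsilon)/2$. The same argument applies with gap $\varepsilon/2$. Finally, use the larger of this gap and the gap from Lemma 3.2 or Lemma 3.3. ■

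### 3.3 Learners that Attain the Bounds

Our learners work in *rounds*, devoted to the states in cyclic order. In a round for $x$, the learner draws an action $a$ uniformly at random and samples $(x,a)$ in $N$ consecutive steps.

Fix $x$ and $f\in[0,1]^X$, and write $h=h_P(x,f)$. Let $Y_1,\dots,Y_N$ be the values of $f$ at the successors observed in a round. Let $\mu_i$ be the conditional mean of $Y_i$ given $a$ and all earlier events. Definition 3.1 gives three facts:

1. $\mu_i\le h+\varepsilon$ for all $i$.
2. $|\mu_{i+1}-\mu_i|\le\rho$.
3. Given the history before the round, $\mu_1\ge h-\varepsilon$ with probability at least $1/k$.

We average bounded statistics over the rounds for $x$. By the strong law for bounded martingale differences, such an average differs from the average of the conditional means by $o(1)$, with probability one. In both lemmas below, $N$ does not depend on $f$, so the same samples serve all $f$.

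**Lemma 3.5** *In adaptive environments there are estimates $\hat h_t$ with $\limsup_t|\hat h_t-h|\le\varepsilon+3\sqrt{\rho\ln k}$ with probability one.*

**Proof** Let $N=\lceil\sqrt{(\ln k)/\rho}\,\rceil$ and $Z=\prod_{i=1}^N(1+Y_i)$. By fact 1 and successive conditioning, the conditional mean of $Z$ is at most $(1+h+\varepsilon)^N$.

Let $\mathcal H_i$ be the information available just before $Y_i$ is drawn, including $a$. We claim that, with $r=N-i+1$,

$$\mathbb E\Big[\prod_{j=i}^N(1+Y_j)\,\Big|\,\mathcal H_i\Big]\ge(1+\mu_i)^re^{-\rho r(r-1)/2}.\tag{2}$$

We use only the following consequence of fact 2:

$$\mathbb E\big[|\mu_{i+1}-\mu_i|\;\big|\;\mathcal H_i,Y_i\big]\le\rho.\tag{3}$$

The claim is clear for $r=1$. Since $\ln(1+z)$ is 1-Lipschitz on $[0,1]$, Jensen's inequality and (3) give

$$\mathbb E\big[(1+\mu_{i+1})^{r-1}\,\big|\,\mathcal H_i,Y_i\big]\ge(1+\mu_i)^{r-1}e^{-\rho(r-1)} .$$

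Apply the induction hypothesis at $i+1$, then this inequality, and finally average over $Y_i$. This proves (2).

By fact 3, the conditional mean of $Z$ is at least $k^{-1}(1+h-\varepsilon)^Ne^{-\rho N(N-1)/2}$. Let $1+\hat h_t$ be the $N$th root of the average of $Z$ over the completed rounds. The lemma follows from $0\le1+h-\varepsilon\le2$ and

$$\frac{\ln k}{N}+\frac{\rho(N-1)}2\le\frac32\sqrt{\rho\ln k}.\qquad■$$

In an oblivious environment the $Y_i$ are independent, given the past and $a$. The conditional mean of any multilinear polynomial in the $Y_i$ is then the same polynomial in the $\mu_i$. This allows us to use statistics that take both signs.

**Lemma 3.6** *In oblivious environments there are estimates $\hat h_t$ with $\limsup_t|\hat h_t-h|\le C(\varepsilon+\rho\ln k)$ with probability one.*

**Proof** Put $L=\lceil\ln(4k)\rceil$ and $\lambda=\rho+2\varepsilon/L$. Lemma B.1 gives an absolute constant $B$, a length $N$ and a multilinear polynomial $F$. For every $u\in[0,3/\lambda]^N$ with $|u_{i+1}-u_i|\le1$, it satisfies

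$$F(u)\ge-\tfrac1{4k},\qquad F(u)\ge1\ \text{ if }u_1\le L,\qquad F(u)\le\tfrac1{4k}\ \text{ if }u_1\ge BL.\tag{4}$$

For each multiple $v$ of $\rho$ in $[0,3]$, compute in every round

$$Z(v)=F\Big(\frac{v-Y_1}\lambda,\dots,\frac{v-Y_N}\lambda\Big).$$

Let $\hat h_t$ be the largest $v$ for which the average of $Z(v)$ is at least $1/(2k)$, or 0 if there is none.

Given the past and $a$, the mean of $Z(v)$ is $F(u)$, where $u_i=(v-\mu_i)/\lambda$. If $v\ge h+\varepsilon$, facts 1 and 2 show that (4) applies.

Let $v_0$ be the smallest grid point that is at least $h+\varepsilon$. For $v=v_0$, fact 3 gives $u_1\le(2\varepsilon+\rho)/\lambda\le L$ with probability at least $1/k$. Hence the mean of $Z(v_0)$, given the past, is at least $3/(4k)$.

If $v\ge h+\varepsilon+BL\lambda$, then $u_1\ge BL$ for every action. The conditional mean of $Z(v)$ is then at most $1/(4k)$.

The grid is finite. Therefore, with probability one, eventually

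$$h\le\hat h_t\le h+\varepsilon+B(L\rho+2\varepsilon).\qquad■$$

**Theorem 3.7** *For all $X,R,\gamma,\varepsilon,\rho$ and $k\ge2$, there is a learner that outputs models $\hat P_t$ and their optimal value functions $V_t$, with the following property. In every oblivious weak ε-MDP with drift $\rho$, with probability one,*

$$\limsup_{t\to\infty}d(\hat P_t,P)\le C\Delta_{\rm obl},\qquad\limsup_{t\to\infty}\|V_t-V^*\|\le C\,\frac{M\Delta_{\rm obl}}{1-\gamma}.$$

*For adaptive environments the same holds with $\Delta_{\rm ad}$.*

**Proof** Let $\mathcal N$ be a finite $\rho$-net of $[0,1]^X$ in the max-norm. Use Lemma 3.6 or Lemma 3.5 to form $\hat h_t(x,f)$ for all $x\in X$ and $f\in\mathcal N$. Let $\eta$ be the error bound of that lemma. Choose a transition function $\hat P_t$ that minimizes

$$\max_{x\in X,\,f\in\mathcal N}|h_{\hat P_t}(x,f)-\hat h_t(x,f)| .$$

The base $P$ is a candidate, so $h_{\hat P_t}$ and $h_P$ differ on the net by at most $2\eta+o(1)$. Both are 1-Lipschitz in $f$, which gives $\limsup_t d(\hat P_t,P)\le2\eta+2\rho$. Together with $d\le1$, this proves the first bound. The second follows from (1). ■

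The lower bounds apply in particular to learners that must follow a single trajectory, with $x_{t+1}=y_t$. For such learners we have the following upper bounds.

**Corollary 3.8** *Consider adaptive weak ε-MDPs with drift $\rho$. Suppose that, from every history, uniformly random actions reach any prescribed state in at most $\tau-1$ expected steps, where $\tau$ is known. Then the conclusions of Theorem 3.7 can be achieved along a single trajectory with $\min\{1,\varepsilon+\sqrt{\tau\rho\ln k}\}$ in place of $\Delta_{\rm ad}$. If, in addition, each $P_t(x,\cdot,\cdot)$ is a fixed function of the number of earlier visits to $x$, they can be achieved with $\Delta_{\rm obl}$.*

**Proof** In a round for $x$, use uniformly random actions away from $x$. Draw $a$ on the first arrival at $x$, and use it on $N$ consecutive visits. Facts 1 and 3 still hold, and (3) holds with $\tau\rho$ in place of $\rho$. Thus the proof of Lemma 3.5 applies.

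Under the additional assumption, fact 2 holds unchanged. The $Y_i$ are also independent, given $a$ and the history up to the first arrival. Thus the proof of Lemma 3.6 applies. ■

## 4. Illustration: Event-learning

Event-learning divides an agent into a part that chooses the desired transition and a controller that finds an action to realize it. For stochastic dynamics, let a *plan* assign a desired successor distribution to each state. The models of Theorem 3.7 yield plans that remain valid as the actions drift.

**Corollary 4.1** *In a weak ε-MDP with base $P$, suppose that $d(\hat P,P)\le\eta\le1-\gamma$. Let $\hat p(x)$ be the successor distribution of an optimal action of $\hat P$ at $x$. At every time and state, some mixture of actions realizes $\hat p(x)$ to within $\eta+\varepsilon$ in total variation. An agent that uses such mixtures has expected discounted return at least*

$$V^*(x)-\frac{4M(\eta+\varepsilon)}{1-\gamma}$$

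*from every state $x$ and every starting time.*

**Proof** Let $\pi$ range over mixtures of actions and $f$ over $[0,1]^X$. By the minimax theorem,

$$\min_\pi\max_f\Big(\hat p(x)f-\sum_a\pi(a)P_t(x,a)f\Big)=\max_f\big(\hat p(x)f-h_{P_t}(x,f)\big)\le\eta+\varepsilon .$$

The inner maximum on the left is the total variation distance. This proves the first claim.

Let $\hat V$ be the optimal value function of $\hat P$. By (1), $\|\hat V-V^*\|\le M\eta/(1-\gamma)\le M$. Hence $R(x,\cdot)+\gamma\hat V$ has span at most $3M$. In every step, the conditional mean of $R(x,y)+\gamma\hat V(y)$ is therefore at least $\hat V(x)-3M(\eta+\varepsilon)$. Sum these inequalities with discount weights, and apply (1) once more. ■

The mixtures in Corollary 4.1 depend on the current $P_t$. A controller that must find them from the observed transitions faces a much larger error when $\rho$ is small. The proof below is the bandit argument of Auer et al. (2002), used for drifting problems by Besbes et al. (2014). We add only the alternating groups that keep the operator constant.

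**Proposition 4.2** *Let $k\ge6$. There is a distribution over two-state oblivious weak 0-MDPs with drift $\rho$, a common $V^*$ and $M=1$, under which every learner's expected discounted return, from any time on, is at most*

$$V^*-\frac{c\min\{1,(\rho k)^{1/3}\}}{1-\gamma}.$$

**Proof** Use the marked actions of Lemma 3.3, now with

$$n=\lfloor k/2\rfloor\ge3,\qquad\delta=\tfrac1{30}\min\{1,(\rho n)^{1/3}\},\qquad D=\lceil\delta/\rho\rceil .$$

Give every unmarked action, including any leftover action, mean $1/2$. The smallest mean is $1/2$, the level is $1/2+\delta$, and the drift is at most $\rho$. Also, $\delta^2D\le\delta^3/\rho+\delta^2\le n/2000$.

Fix a time $t$ and a group. Condition on the learner's seed and on all marks except this group's current one. Let $\Pr_a$ be the law of the history before $t$ when that mark is $a$, and $\Pr_0$ the law when it is omitted. Let $N_a$ count the earlier uses of $a$ in the current epoch.

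One use of $a$ contributes at most $-\frac12\ln(1-4\delta^2)\le4\delta^2$ to the relative entropy. So $\mathrm{KL}(\Pr_0\|\Pr_a)\le4\delta^2\,\mathbb E_0N_a$. Since $\sum_aN_a\le4D$, the inequalities of Pinsker and Jensen give

$$\frac1n\sum_a\Pr\nolimits_a(a_t=a)\le\frac1n+\sqrt{\frac{8\delta^2D}n}\le\frac5{12}.$$

Summing over the two groups, $a_t$ is unmarked with probability at least $1/6$. The expected reward at every time is thus at least $\delta/6$ below the level. ■

## 5. Conclusions

We have determined, up to absolute constants, the worst-case asymptotic error of value learning in weak ε-MDPs. Closeness of the operators alone does not suffice: for $\rho=1$ the error is of order $M/(1-\gamma)$ even when $\varepsilon=0$. Slow drift restores a guarantee. Its order depends on whether the drift reacts to the history, a distinction that does not appear in the bound of Szita et al. (2002).

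The bounds of Szita et al. and of Csáji and Monostori (2008) require each action to remain near a fixed model. Work on drifting bandits removes this requirement, but studies regret against the currently best action. For two actions, Krishnamurthy and Gopalan (2021) show that this regret is of order $\rho^{1/3}$ per step, up to a logarithmic factor. Kong, Valiant and Brunskill (2020) showed, for stationary linear contextual bandits, that an optimal value can be easier to estimate than an optimal policy.

The closest statistical work known to us concerns mixtures observed through groups of samples (Rabani et al., 2014; Tian et al., 2017). With $m$ tosses of each of sufficiently many coins, Tian et al. recover the distribution of the biases to Wasserstein accuracy of order $1/m$. Unbiased estimation of polynomials is central there too, but each bias is constant within its group. Treating a drifting window as constant would introduce an error of order $\rho m$. Lemma B.1 avoids this loss.

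Several ingredients of our proofs are classical. Moment-matching priors are a standard tool for lower bounds (Lepski et al., 1999). Multisets with equal power sums are the subject of the Prouhet–Tarry–Escott problem (Borwein and Ingalls, 1994). Replacing a hidden variable by its posterior is the belief-state construction (Åström, 1965). The product in Appendix B is modeled on canonical products of order between $1/2$ and $1$, which decay along the ray carrying their zeros (Boas, 1954).

Our upper bounds describe what can be identified in the limit. We make no claim about the speed of convergence or the cost of computation, and the constant in Lemma B.1 is very large. We also leave open whether the linear rate can be attained along a single trajectory for general oblivious drift.

## Appendix A. Multisets with Equal Power Sums

**Lemma A.1** *For every $m\ge1$ there are multisets $\Xi^-\subset[-1,0]$ and $\Xi^+\subset[-1,1]$, with $1\in\Xi^+$, that have the same size $n\le8^m$ and the same power sums of degrees $1,\dots,m$.*

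**Proof** Lagrange interpolation at the points $-j/m$, $0\le j\le m$, gives

$$p(1)=\sum_{j=0}^m\ell_j\,p(-j/m)$$

for every polynomial $p$ of degree at most $m$. Here

$$\ell_j=\prod_{i\ne j}\frac{m+i}{i-j}=(-1)^j\binom{m+j-1}{j}\binom{2m}{m-j}=(-1)^j\frac m{m+j}\binom{2m}m\binom mj .$$

Thus the $\ell_j$ are integers, and $\sum_j|\ell_j|\le8^m$.

Let $\Xi^-$ contain $\ell_j$ copies of $-j/m$ for each even $j$. Let $\Xi^+$ contain $|\ell_j|$ copies of $-j/m$ for each odd $j$, together with one copy of 1. Taking $p(z)=z^r$ for $r=0,\dots,m$ proves the lemma. ■

## Appendix B. A Multilinear Test for Slowly Varying Sequences

**Lemma B.1** *There is an absolute constant $B$ with the following property. For every integer $L\ge1$ and every $U>0$, there are an integer $N$ and a multilinear polynomial $F$ such that every $u\in[0,U]^N$ with $|u_{i+1}-u_i|\le1$ satisfies:*

1. *$F(u)\ge-e^{-L}$;*
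2. *$F(u)\ge1$ if $u_1\le L$;*
3. *$|F(u)|\le e^{-L}$ if $u_1\ge BL$.*

**Proof** We multiply tests at geometrically increasing scales, placing the finest tests first in the window. A fine test can be very large when $u_1$ is outside its range, and a coarser test will compensate for this.

Fix an integer $g\ge2$ with $16\ln(7g^8)\le g/32$, and put

$$s=4g^4,\qquad G=g^5,\qquad K=g^8,\qquad B=16s^27^s .$$

These choices give

$$\frac{4s\ln(7K)}G\le\frac1{32},\qquad\frac{G^3}{K^2}\le\frac12,\qquad\frac GK\le\frac12,\qquad G\ge96,\qquad B\ge8sK.\tag{5}$$

*Step 1: a polynomial in one variable.* Let $\nu=s/2$, and let $\chi_\nu$ be the Chebyshev polynomial defined by $\chi_\nu(\cos\theta)=\cos\nu\theta$. Set

$$\varphi(z)=\frac{1-\chi_\nu(1-2z)}{2\nu^2z},\qquad q(z)=1-\tfrac12\big(1-\varphi(z)\big)^2=\sum_{r=0}^sq_rz^r .$$

The polynomial $\varphi$ is a normalized Fejér kernel:

$$\varphi(\sin^2\theta)=\frac{\sin^2\nu\theta}{\nu^2\sin^2\theta}.$$

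Hence $\varphi(0)=1$, and $0\le\varphi(z)\le\min\{1,1/(\nu^2z)\}$ on $(0,1]$. In particular, $q_0=1$ and $q_1=0$.

The Chebyshev recurrence shows that the absolute values of the coefficients of $\chi_\nu(1-2z)$ sum to at most $7^\nu$. The same bound follows for $1-\varphi$, so $\sum_r|q_r|\le7^s$. Since $\nu^2=4K$, we obtain

$$\max\{\tfrac12,\,1-7^sz^2\}\le q(z)\le1\ \text{ on }[0,1],\qquad q(z)\le\tfrac78\ \text{ on }[\tfrac1{2K},1].\tag{6}$$

Define the multilinear polynomial $\tilde q(z_1,\dots,z_s)=\sum_rq_r\,z_1\cdots z_r$. The coefficient bound gives

$$|\tilde q(z_1,\dots,z_s)-q(z_1)|\le7^ss\max_i|z_i-z_1|\quad\text{on }[0,1]^s,\tag{7}$$

$$|\tilde q(z_1,\dots,z_s)|\le(7Z)^s\quad\text{on }[0,Z]^s,\ Z\ge1.\tag{8}$$

*Step 2: the product.* Put $n_j=LG^j$ and $W_j=BLK^j$. Choose $J\ge0$ with $W_J\ge2U$, and let $N=s\sum_{j=0}^Jn_j$.

Divide $1,\dots,N$ into consecutive blocks of length $s$. The first $n_0$ blocks form *stage* 0, the next $n_1$ form stage 1, and so on. Writing $u_I$ for the entries in block $I$, define

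$$F(u)=e^L\prod_{j=0}^J\ \prod_{I\text{ in stage }j}\tilde q(u_I/W_j).$$

The blocks are disjoint, so $F$ is multilinear. Every index $i$ in stages $0,\dots,j$ is at most $2sn_j$. By (5), it satisfies

$$|u_i-u_1|\le2sn_j\le\frac{W_j}{4K}.\tag{9}$$

Call stage $j$ *safe* if $u_1<\frac34W_j$. Stage $J$ is always safe. By (9), all arguments of $\tilde q$ in a safe stage lie in $[0,1]$.

Within one block the arguments differ by at most $s/W_j$. By (7), each factor of a safe stage therefore differs from $q(z)$, where $z$ is its first argument, by at most

$$\eta_j=\frac{7^ss^2}{W_j}=\frac1{16LK^j}.$$

In particular, these factors are positive. Also $\sum_jn_j\eta_j\le1/8$.

*Step 3: small $u_1$.* Suppose that $u_1\le L$. Every stage is then safe. By (9), each argument $z$ in stage $j$ satisfies $z\le3s(G/K)^j/B$, and so $7^sz^2\le(G/K)^{2j}/16$.

By (6), each factor of stage $j$ is at least $1-\beta_j$, where

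$$\beta_j=\eta_j+\tfrac1{16}(G/K)^{2j}\le\tfrac18 .$$

By (5),

$$\sum_jn_j\beta_j\le\frac18+\frac L{16}\sum_j\Big(\frac{G^3}{K^2}\Big)^j\le\frac L4 .$$

Since $1-\beta\ge e^{-2\beta}$ for $0\le\beta\le1/2$, we get $F(u)\ge e^Le^{-L/2}\ge1$. This is assertion 2.

*Step 4: large $u_1$.* Suppose that stage 0 is not safe, and let $j\ge1$ be the first safe stage. We bound three parts of the product.

- The stages after $j$ are safe, and together contribute at most $\exp(\sum_in_i\eta_i)\le e^{1/8}$.
- Since $u_1\ge3W_j/(4K)$, inequality (9) puts all arguments of stage $j$ in $[1/(2K),1]$. Each factor is at most $7/8+1/16$. This stage contributes at most $e^{-n_j/16}$.
- For $1\le r\le j$, inequality (9) puts the arguments of stage $j-r$ in $[0,K^r]$. By (8), each factor has absolute value at most $(7K)^{sr}$.

By (5), the stages before $j$ therefore contribute, in absolute value, at most

$$\exp\Big(s\ln(7K)\,n_j\sum_{r\ge1}rG^{-r}\Big)\le\exp\Big(\frac{4s\ln(7K)}G\,n_j\Big)\le e^{n_j/32}.$$

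Since $n_j\ge96L$, the three bounds give

$$|F(u)|\le\exp\big(L+\tfrac18-n_j/32\big)\le e^{-L}.$$

If $u_1\ge BL=W_0$, then stage 0 is not safe, and assertion 3 follows.

Finally, either stage 0 is safe and all factors are positive, or Step 4 applies. This proves assertion 1. ■
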